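\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\tx}{\tilde{x}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ej}{\varepsilon_{\mathrm{Jac}}}

\title{A short proof of the total variation bound for the Strang splitting diffusion sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the total variation bound $O(d/T^2+\sqrt d\,\es+d\,\ej)$ of Liu, Liu and Gu for their second-order splitting sampler. Here $d$ is the dimension, $T$ is the number of steps, and $\es,\ej$ are the errors of the learned score and of its Jacobian. Their constant involves a bound on a density ratio and a bound $C_r$ on the correction field of the scheme. One identity along the numerical flow and the Cauchy--Schwarz inequality give the theorem without the density ratio, without a logarithmic factor, and without assumptions on the numerical density. The dependence on $C_r$ cannot simply be dropped: we give examples that satisfy their assumptions uniformly and have error at least of order $1/(T\log T)$. Under explicit derivative bounds on the learned score, we also estimate the correction field and obtain the rate $d/T^2$ with a constant independent of $d$ and $T$.
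\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{iffusion} models generate data by undoing a noising process \cite{Ho,Song}. When this is done through the probability flow ordinary differential equation (PF-ODE), the cost of a sample is the number $T$ of solver steps. One therefore wants to know how the total variation (TV) error depends on $T$ and on the dimension $d$.

For deterministic second-order samplers, Li et al.\ obtained a discretization error of order $d^6/T^2$ \cite{Li24} and later $d^4/T^2$ \cite{Li25}, up to logarithms and under weak conditions on the data. Huang, Huang and Lin \cite{HHL} obtained $d^3/T^2$ for second-order Runge--Kutta methods under entrywise bounds on three derivatives of the learned score. For a stochastic second-order sampler, Jain and Yin \cite{JY} recently proved an iteration complexity linear in $d$ without smoothness assumptions.

Our subject is the main theorem of Liu, Liu and Gu \cite[Theorem~2]{LLG}. For the output density $\tilde q_h(\cdot,0)$ of their Strang splitting sampler and the data density $q(\cdot,0)$, it states that
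\begin{equation}\label{eq:source}
\TV\bigl(\tilde q_h(\cdot,0),q(\cdot,0)\bigr)\le C_4\Bigl(d\,\ej+\sqrt d\,\es+d\,\frac{1+2\sqrt{\log T}}{T^2}\Bigr).
\end{equation}
The constant $C_4$ is defined through the constants of \cite[Assumption~2]{LLG} and two further quantities: a bound $C_3$ on $\tilde q_h/q$, and a bound $C_r$ on the correction field of the scheme. The proof transports the density error along the exact flow. This produces expectations under the numerical density, which are handled by a change of measure, tail truncation and bounds on the numerical score. It also uses a renormalization argument and a formal Baker--Campbell--Hausdorff expansion.

In this paper, we follow the exact density along the numerical flow instead. Every expectation is then taken under $q$, where the score errors are defined, and none of those steps is needed. Theorem~\ref{thm:main}(a) gives \eqref{eq:source} from a part of the original assumptions, without $C_3$ and without the logarithm. Its proof consists of Lemma~\ref{lem:transport} and the Cauchy--Schwarz inequality.

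Like \eqref{eq:source}, that bound contains $C_r$. The proof of \cite[Lemma~8]{LLG} asserts that $C_r$ depends only on the constants of \cite[Assumption~2]{LLG}. This is false, and so is \eqref{eq:source} if $C_4$ is read as depending only on those constants (Proposition~\ref{prop:example}). An a priori constant thus requires a further hypothesis. Theorem~\ref{thm:main}(b) provides one under explicit derivative bounds on the learned score, using a second-order Taylor expansion and an integration by parts. No lemma of \cite{LLG} is used.

The tools have precedents. The closest work is \cite{HHL}, which estimates the $L^1$ error along characteristics and interpolates a solver by varying its step size. Lemma~\ref{lem:transport} is a form of \cite[Theorem~A.1]{HHL}; see also Li, Di and Gu \cite{LDG} and, on manifolds, \cite[Lemma~5.1]{GBM}. The identity in Lemma~\ref{lem:source} is the classical integrated Bochner formula, known for Gaussian measures as the Skorokhod isometry \cite{Nualart}. Smoothness in the Frobenius norm was used for Hamiltonian Monte Carlo in \cite{CGJ}. Weighted divergence estimates and lower bounds from oscillating targets appear in the analysis of Langevin midpoint methods in \cite{CCLZ}. Our contribution is to combine these tools for the splitting sampler. In particular, applying the Bochner formula to the correction field is what keeps Theorem~\ref{thm:main}(b) linear in $d$.

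\section{Diffusion Probabilistic Models}
Let $q(\cdot,t)$, $t\in[0,1]$, be the density of the forward process $\td x_t=f(t)x_t\,\td t+g(t)\,\td w_t$ in $\R^d$. As in \cite{LLG}, $q$ is a positive $C^1$ solution of the continuity equation
\begin{equation}\label{eq:cont}
\partial_tq+\nabla\cdot(qv)=0,\qquad v(x,t)=f(t)x-\tfrac12g^2(t)s(x,t),\qquad s=\nabla\log q.
\end{equation}
The PF-ODE is $\dot x=v(x,t)$. It is solved from $t=1$ to $t=0$, with a learned score $s_\theta$ in place of $s$.

We write $\E_t$ for expectation under $q(\cdot,t)$, $J$ for the Jacobian in $x$, and $\|\cdot\|$, $\|\cdot\|_\op$, $\|\cdot\|_\F$ for the Euclidean, operator and Frobenius norms. The TV distance is half the $L^1$ distance, and
\[
\es:=\sup_{t}\bigl(\E_t\|s_\theta-s\|^2\bigr)^{1/2},\qquad \ej:=\sup_t\E_t\|Js_\theta-Js\|_\op .
\]

\section{Formulation of the Sampler}
Let $h=1/T$ and $t_n=nh$. For the step that starts at $t_n$, and for $0\le\tau\le h$, put
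\[
m_\tau:=\exp\Bigl(\int_{t_n}^{t_n-\tau}f(t)\,\td t\Bigr),\qquad b_\tau(x):=\tfrac12g^2(t_n-\tau)\,s_\theta(x,t_n-\tau).
\]
The sampler of \cite{LLG} places an explicit midpoint step for the score term between two half steps of the linear flow:
\begin{equation}\label{eq:sampler}
\tx_n^*=m_{h/2}\,\tx_n,\qquad
\tx_{n-1}=\frac{m_h}{m_{h/2}}\Bigl(\tx_n^*+h\,b_{h/2}\bigl(\tx_n^*+\tfrac h2b_0(\tx_n^*)\bigr)\Bigr),\qquad n=T,\dots,1.
\end{equation}
As in \cite[Theorem~2]{LLG}, it starts from $\tx_T\sim q(\cdot,1)$. We denote the law of $\tx_n$ by $\tilde q_h(\cdot,t_n)$.

The statement of \cite{LLG} refers to a vector field whose flow reproduces the sampler. We call $\tilde v_h$ a \emph{modified field} if $\tilde v_h$ and $J\tilde v_h$ are continuous on each strip $\R^d\times[t_{n-1},t_n]$, with jumps allowed between strips, and if its flow $X_t$, with $X_1=\mathrm{id}$, consists of $C^1$ diffeomorphisms of $\R^d$ such that $X_{t_n}(\tx_T)=\tx_n$ for all $n$ and all $\tx_T$. Between grid times, $\tilde q_h(\cdot,t)$ is the law of $X_t(\tx_T)$. The \emph{correction field} $r$ and the constant $C_r\in[0,\infty]$ are defined by
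\begin{equation}\label{eq:r}
\tilde v_h=fx-\tfrac12g^2s_\theta+h^2r,\qquad
C_r:=\sup_{x,t}\frac{\max\{\|r(x,t)\|,|\nabla\cdot r(x,t)|\}}{1+\|x\|}.
\end{equation}
This is the smallest admissible value of the constant $C_r$ that enters $C_4$ in \eqref{eq:source}.

\section{Error Analysis}
In this section, we state the assumptions and estimate the correction field.

\subsection{Setting and assumptions}
Let $\omega(x):=\sqrt d+\|x\|$.

\begin{assumption}\label{ass:A}
The functions $f,g$ are $C^2$ on $[0,1]$ with $g^2\le G_\infty$, and $s,s_\theta$ are $C^2$ in $(x,t)$. There are $S,L_1,M>0$ such that, for all $x$ and $t$,
\[
\|s\|,\|s_\theta\|\le S\omega,\qquad \|Js\|_\op,\|Js_\theta\|_\op\le L_1,\qquad \E_t\,\omega^4\le M^4d^2 .
\]
\end{assumption}

This is a part of \cite[Assumption~2]{LLG}. There the scores are bounded by $S_0+S_1\|x\|$ and the moments of order $k\le4$ by $C_1d^{k/2}$, so we may take $S=\max\{S_0,S_1\}$ and $M=1+C_1^{1/4}$. That assumption has three more requirements, which we do not use:
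\begin{enumerate}
\item $\nabla\log\tilde q_h$ is $C^2$ and obeys the same growth bound, and $\tilde q_h$ obeys the same moment bounds;
\item $q$ and $\tilde q_h$ together have mass at most $T^{-4}$ outside the ball $\|x\|\le2\sqrt{d\log T}$;
\item the Fisher information of each, restricted to this ball, is at most $C_2^2d$.
\end{enumerate}

The rest of this section is needed only for Theorem~\ref{thm:main}(b). For a vector field $w$, let $\hat w:=(w,Jw)\in\R^{d\times(d+1)}$, so that $\|\hat w\|_\F^2=\|w\|^2+\|Jw\|_\F^2$. Let $\partial_u$ denote the spatial derivative in the direction $u$.

\begin{assumption}\label{ass:B}
The map $\hat s_\theta$ is $C^2$ in $(x,t)$, and $\|\partial_t^i\partial_u^j\hat s_\theta\|_\F\le L_2\,\omega^i$ for all unit vectors $u$ and all $1\le i+j\le2$.
\end{assumption}

In a fixed dimension, this holds if $s_\theta$ has bounded continuous derivatives of orders one to three. It holds with $L_2$ independent of $d$ for coordinatewise fields $(\psi_i(x_i,t))_{i\le d}$ with such bounds uniform in $i$, for linear fields $A(t)x$ with $A,\dot A,\ddot A$ bounded in operator norm, and for sums of the two.

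\subsection{Local truncation error}
Below, $C$ and $h_0$ denote positive constants that depend only on $\|f\|_{C^2}$, $\|g\|_{C^2}$, $S$, $L_1$ and $L_2$.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for $h\le h_0$ there is a modified field with $\|\hat r\|_\F\le C\omega^2$.
\end{lemma}

\begin{proof}
Fix $n$, let $F(y,\tau):=b_\tau(y)/m_\tau$, and define the following functions of $x$:
\[
p_\tau=m_{\tau/2}x+\tfrac\tau2b_0(m_{\tau/2}x),\qquad k_\tau=F(p_\tau,\tfrac\tau2),\qquad Z_\tau=m_\tau(x+\tau k_\tau),\qquad l_\tau=F(Z_\tau,\tau).
\]
Then $Z_0=\mathrm{id}$, and $Z_h$ is the step \eqref{eq:sampler}. A prime denotes $\partial_\tau$.

Call a family of maps $Y_\tau$ \emph{controlled} if $\hat Y$ is $C^2$ in $(x,\tau)$ and
\[
\|JY\|_\op\le C,\qquad \|\hat Y\|_\F+\|\hat Y'\|_\F\le C\omega,\qquad \|\hat Y''\|_\F\le C\omega^2 .
\]
The identity is controlled, since $\|I\|_\F=\sqrt d$. The property is preserved by sums and by scalar factors with bounded $C^2$ norm in $\tau$. It also passes from $Y$ to $W_\tau=s_\theta(Y_\tau,t_n-c\tau)$ for $c\in[0,1]$. To see this, write $(W,H)=\hat s_\theta(Y_\tau,t_n-c\tau)$. Since $\omega(Y)\le C\omega$, we have $\|W\|\le C\omega$, and by Assumption~\ref{ass:B} the derivatives
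\[
(W,H)'=(\partial_{Y'}-c\,\partial_t)\hat s_\theta,\qquad
(W,H)''=(\partial_{Y'}^2-2c\,\partial_t\partial_{Y'}+c^2\partial_t^2+\partial_{Y''})\hat s_\theta
\]
have Frobenius norms at most $C\omega$ and $C\omega^2$. In $JW=H\,JY$ both factors have bounded operator norm. The product rule therefore gives $\|JW\|_\op\le C$, $\|(JW)'\|_\F\le C\omega$ and $\|(JW)''\|_\F\le C\omega^2$. It follows that $p$, $k$, $Z$ and $l$ are controlled.

We have $p_0=Z_0=x$ and $2p_0'=Z_0'=m_0'x+b_0(x)$. Hence $k_0=l_0$ and $2k_0'=l_0'$. The defect $D_\tau:=Z_\tau'+f(t_n-\tau)Z_\tau-b_\tau(Z_\tau)$ thus satisfies
\[
m_\tau^{-1}D_\tau=k_\tau+\tau k_\tau'-l_\tau=(k_\tau-k_0-\tau k_0')+\tau(k_\tau'-k_0')-(l_\tau-l_0-\tau l_0').
\]
Differentiating in $x$ gives the same identity for $\hat D,\hat k,\hat l$. By Taylor's formula, $\|\hat D_\tau\|_\F\le Ch^2\omega^2$.

Finally, $\|JZ_\tau-I\|_\op\le Ch$ and $\|Z_\tau-x\|\le Ch\omega$. Choose $h_0$ with $Ch_0\le\frac12$. Then $Z_\tau-\mathrm{id}$ is a contraction, so $Z_\tau$ is a diffeomorphism, with $\|(JZ_\tau)^{-1}\|_\op\le2$ and $\omega\le2\omega(Z_\tau)$. The field $\tilde v_h(\cdot,t_n-\tau):=-Z_\tau'\circ Z_\tau^{-1}$ is a modified field. Its correction is $r=-h^{-2}D_\tau\circ Z_\tau^{-1}$, which has the stated bound.
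\end{proof}

\section{Total variation error of the sampler}
The effect of a velocity error $w$ on the density is measured by the weighted divergence
\[
\delta_tw:=q^{-1}\nabla\cdot(qw)=\nabla\cdot w+s\cdot w .
\]

\subsection{The continuity equation along the numerical flow}

\begin{lemma}\label{lem:transport}
For every modified field,
\[
\TV\bigl(\tilde q_h(\cdot,0),q(\cdot,0)\bigr)\le\frac12\int_0^1\E_t\bigl|\delta_t(\tilde v_h-v)\bigr|\,\td t .
\]
\end{lemma}

\begin{proof}
Let $j_t:=\det JX_t>0$. Liouville's formula $\partial_tj_t=(\nabla\cdot\tilde v_h)(X_t,t)\,j_t$ and \eqref{eq:cont} give, between grid times,
\[
\partial_t\bigl[q(X_t,t)\,j_t\bigr]=\bigl(\partial_tq+\nabla\cdot(q\tilde v_h)\bigr)(X_t,t)\,j_t=\bigl(q\,\delta_t(\tilde v_h-v)\bigr)(X_t,t)\,j_t .
\]
The bracket is continuous in $t$. At $t=1$ it is $q(\cdot,1)$, which equals $\tilde q_h(X_0,0)\,j_0$ by change of variables. Hence
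\[
(\tilde q_h-q)(X_0,0)\,j_0=\int_0^1\bigl(q\,\delta_t(\tilde v_h-v)\bigr)(X_t,t)\,j_t\,\td t .
\]
Take absolute values, integrate over $x$, and substitute $y=X_t(x)$ for each $t$.
\end{proof}

\subsection{Bounds of the source term}
Of the next two estimates, the second is needed only for Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:source}
Under Assumption~\ref{ass:A}, every $C^1$ vector field $w$ satisfies
\begin{align}
\E_t|\delta_tw|&\le\E_t|\nabla\cdot w|+SM\sqrt d\,\bigl(\E_t\|w\|^2\bigr)^{1/2},\label{eq:cs}\\
\E_t(\delta_tw)^2&\le\E_t\bigl[\|Jw\|_\F^2+L_1\|w\|^2\bigr].\label{eq:bochner}
\end{align}
\end{lemma}

\begin{proof}
Since $\E_t\|s\|^2\le S^2M^2d$, the Cauchy--Schwarz inequality gives \eqref{eq:cs}.

For \eqref{eq:bochner}, first let $w$ be smooth with compact support. The product rule gives
\[
w\cdot\nabla(\delta_tw)=\delta_t\bigl((Jw)w\bigr)-\mathrm{tr}\bigl((Jw)^2\bigr)+w\cdot(Js)w .
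\]
The first term on the right has mean zero. Integrating by parts,
\[
\E_t(\delta_tw)^2=-\E_t\bigl[w\cdot\nabla(\delta_tw)\bigr]=\E_t\bigl[\mathrm{tr}\bigl((Jw)^2\bigr)-w\cdot(Js)w\bigr],
\]
which implies \eqref{eq:bochner}. Mollification extends it to compactly supported $C^1$ fields. For a general $w$ with finite right-hand side, apply it to $\chi(x/R)w(x)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. Let $R\to\infty$, using Fatou's lemma on the left and dominated convergence on the right.
\end{proof}

\subsection{Main TV error bounds}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A},
\begin{equation}\label{eq:main}
\TV\bigl(\tilde q_h(\cdot,0),q(\cdot,0)\bigr)\le\frac{G_\infty}{4}\Bigl(d\,\ej+SM\sqrt d\,\es\Bigr)+K\frac{d}{T^2},
\end{equation}
where $K$ may be chosen in either of the following ways.
\begin{enumerate}
\item[(a)] $K=\frac12M(1+SM)\,C_r$, where $C_r$ is the constant \eqref{eq:r} of any modified field.
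\item[(b)] If Assumption~\ref{ass:B} holds, $K$ depends only on $\|f\|_{C^2}$, $\|g\|_{C^2}$, $S$, $L_1$, $L_2$ and $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:transport} with $\tilde v_h-v=-\frac12g^2(s_\theta-s)+h^2r$. By \eqref{eq:cs} and $|\mathrm{tr}A|\le d\|A\|_\op$,
\[
\E_t|\delta_t(s_\theta-s)|\le d\,\ej+SM\sqrt d\,\es .
\]
It remains to show that $\E_t|\delta_tr|\le2Kd$.

(a) Both $\|r\|$ and $|\nabla\cdot r|$ are at most $C_r\omega$. So \eqref{eq:cs} gives $\E_t|\delta_tr|\le C_rM\sqrt d\,(1+SM\sqrt d)\le2Kd$.

(b) If $h\le h_0$, take the field of Lemma~\ref{lem:local}. Then \eqref{eq:bochner} gives $\E_t|\delta_tr|\le C(\E_t\,\omega^4)^{1/2}\le CM^2d$. If $h>h_0$, then \eqref{eq:main} holds with $K=h_0^{-2}$, because the TV distance is at most $1$.
\end{proof}

Part (a) yields \eqref{eq:source} without the factor $1+2\sqrt{\log T}$. Our formula for the constant differs from that of \cite{LLG}. It involves $G_\infty,S_0,S_1,C_1$ and $C_r$, whereas theirs also involves $C_2$ and $C_3$. Taking $s_\theta=s$ gives the exact-score bound of \cite[Corollary~1]{LLG}. If the sampler starts from $\mathcal N(0,I)$, one adds $\TV(\mathcal N(0,I),q(\cdot,1))$ to \eqref{eq:main}, since applying a map to two laws cannot increase their TV distance.

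\section{A counterexample}
We now show that \cite[Assumption~2]{LLG} alone does not give a uniform second-order bound, even together with a bounded density ratio. The data carry an oscillation that the noise has damped before the smallest time at which the sampler evaluates the score.

\begin{proposition}\label{prop:example}
Let $d=1$, $f=-1$ and $g^2=\frac12$. For every large $T$ there are $q(\cdot,0)$ and $s_\theta$ that satisfy \cite[Assumption~2]{LLG} with absolute constants, and for which
\[
\tilde q_h\le2q,\qquad \es,\ej\le\frac6{T^2},\qquad \TV\bigl(\tilde q_h(\cdot,0),q(\cdot,0)\bigr)\ge\frac1{640\,T\log T}.
\]
\end{proposition}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,\frac14)$, let $\kappa^2=80\,T\log T$, and set $q(x,0)=\varphi(x)(1+\kappa^{-2}\sin\kappa x)$. The forward process is reversible for $\varphi$ and has transition law $\mathcal N(e^{-t}x,\frac14(1-e^{-2t}))$. Hence $q=\varphi\,(1+\eta)$, where
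\[
\eta(x,t)=\kappa^{-2}a(t)\sin(\kappa e^{-t}x),\qquad a(t)=e^{-\kappa^2(1-e^{-2t})/8}\le e^{-\kappa^2t/10}.
\]
In particular, $a(t)\le T^{-2}$ for $t\ge h/4$. The score is $s=-4x+\rho$ with $\rho=\partial_x\log(1+\eta)$. Since $\kappa\ge2$, we have $|\eta|\le\frac14$ and $|\rho|,|\partial_x\rho|\le2a(t)$.

Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, and define
\[
s_\theta(x,t)=-4cx+\chi(t/h)\rho(x,t),\qquad c=1+h^2 .
\]
Both scores are smooth, $10$-Lipschitz in $x$, and bounded by $2+8|x|$. From $s_\theta-s=-4h^2x-(1-\chi)\rho$ and $\E_t\,x^2=\frac14$ we obtain $\es,\ej\le6T^{-2}$.

The sampler evaluates $s_\theta$ only at times $t\ge h/2$. Each step is therefore multiplication by
\[
\lambda=e^h\bigl(1-ch+\tfrac12c^2h^2\bigr)=1-\tfrac56h^3+O(h^4).
\]
With the modified field $-(T\log\lambda)x$ we get $\tilde q_h(x,t)=\mu_t^{-1}q(x/\mu_t,1)$, where $\mu_t=\lambda^{T(1-t)}\in[0.9,1]$ for large $T$. Thus $\tilde q_h\le\frac32\varphi\le2q$, and $\partial_x\log\tilde q_h$ is smooth and bounded by $3+5|x|$. Together with $q\le\frac54\varphi$, this gives the moment and Fisher information bounds. It also bounds the combined mass on $|x|>2\sqrt{\log T}$ by $6T^{-8}\le T^{-4}$. So all of \cite[Assumption~2]{LLG} holds.

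Finally, since $\varphi$ is even,
\[
\int\sin(\kappa x)\,q(x,0)\,\td x=\frac{1-e^{-\kappa^2/2}}{2\kappa^2},\qquad
\Bigl|\int\sin(\kappa x)\,\tilde q_h(x,0)\,\td x\Bigr|\le\sup_x|\eta(x,1)|\le\frac1{\kappa^2T^2}.
\]
The TV distance is at least half the difference of these two bounds, which exceeds $1/(8\kappa^2)$ for large $T$.
\end{proof}

By Theorem~\ref{thm:main}(a), every modified field in this example has $C_r$ at least of order $T/\log T$.

\section{Conclusion}
The TV bound of \cite{LLG}, with its constant expressed through $C_r$, follows from Liouville's formula and the Cauchy--Schwarz inequality. It needs no information about the numerical density and carries no logarithm. The original assumptions do not control $C_r$, and they do not imply a uniform second-order rate. Under the derivative bounds of Assumption~\ref{ass:B}, a Taylor expansion and the Bochner formula give the discretization error $O(d/T^2)$ with a constant independent of $d$ and $T$.

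\end{document}
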